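# A short convergence proof for a conjugate gradient method based on a modified secant equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faramarzi and Amini proved that their truncated conjugate gradient method satisfies $\liminf_{k\to\infty}\|g_k\|=0$ under the Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. Their proof rests on a theorem of Gilbert and Nocedal. This paper gives a short proof that uses no earlier convergence result. The length of the search direction is measured with an exponential weight depending on the current point. If the gradients stayed away from zero, this weighted length would obey $V_{k+1}\le \frac12V_k+\text{const}$, and a contradiction follows at once. The same recursion also proves the Gilbert–Nocedal theorem.

**Keywords:** Conjugate gradient methods, Modified secant condition, Wolfe line search, Global convergence.

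**AMS Subject Classification:** 90C30, 65K05.

## 1 Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. A conjugate gradient (CG) method for (1) generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{3}$$

where $\alpha_k>0$ and $g_k=g(x_k)$. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. The Hestenes–Stiefel [8] and Dai–Kou [4] parameters are

$$\beta_{k+1}^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_{k+1}^{DK}=\beta_{k+1}^{HS}-\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}.$$

Powell [10] showed that methods of this type can fail on nonconvex functions, even with exact line searches.

In 1992, Gilbert and Nocedal [6] obtained a general convergence theorem for nonnegative parameters that are small whenever the preceding step is small. Their proof assumes that the gradients stay away from zero and has three stages. First, the Zoutendijk condition [13] shows that the changes in $d_k/\|d_k\|$ are square summable. Second, an estimate of products of the $\beta_k$ produces blocks of iterations in which most steps are long. Third, a block of long, nearly parallel steps is shown not to fit in the level set. Dai et al. [3] later weakened the descent hypothesis.

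Hager and Zhang [7] gave a more direct version of this argument for their own method. It is the closest earlier proof, and the simplest one known to us. They too start from the Zoutendijk condition and the square summability. They then bound the total length of the steps in a block, and apply the arithmetic–geometric mean inequality to products over blocks to conclude that $\{d_k\}$ is bounded.

Faramarzi and Amini [5] modified the denominators of $\beta^{DK}$ by means of a modified secant equation, and called the result the MDK method. Their main result [5, Theorem 3] is its global convergence for general functions with a bounded level set and a Lipschitz gradient, under the Wolfe line search. They prove it by verifying the hypotheses of the Gilbert–Nocedal theorem.

In this paper, the whole block argument is replaced by a one-step inequality for the function

$$V(x,d)=\|d\|\exp\left(-C\,\frac{x^Td}{\|d\|}\right).$$

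A step along $d_k$ multiplies $V$ by exactly $e^{-C\|s_k\|}$, and this factor cancels the growth caused by $\beta_{k+1}$. The proof needs no Zoutendijk condition, no summability of the changes of direction, no blocks and no products of parameters.

The elementary estimates for the descent property and for $\beta_k$ are essentially those of [5, 7], and we prove them again. The aim of bounding $\{d_k\}$ is taken from [7], and the geometric reason for convergence is the one found in [6]. Two classical devices lie behind $V$. Pairing the position with the unit tangent is used to bound the length of a curve in a ball by its total curvature [2], and obtaining a contraction from an exponential weight goes back to Bielecki [1]. The contribution here is the use of $V$ in Lemma 2, which we have not found in the CG literature.

Section 2 recalls the algorithm, and Section 3 proves its convergence. Section 4 records three further consequences of the proof, and Section 5 concludes.

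## 2 The algorithm

The MDK method uses the secant vector of Zhang and Xu [12] and Yabe and Takano [11], truncated as in [9]:

$$z_k^+=y_k+\psi_k\frac{\max\{0,\theta_k\}}{s_k^Tu_k}\,u_k,\qquad \theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k. \tag{4}$$

Here $\psi_k\ge0$, and $u_k$ is any vector with $s_k^Tu_k\ne0$. Since $s_k=\alpha_kd_k$, we have

$$D_k:=d_k^Tz_k^+=d_k^Ty_k+\frac{\psi_k}{\alpha_k}\max\{0,\theta_k\}\ \ge\ d_k^Ty_k. \tag{5}$$

This inequality is all that we use about (4). The conjugate parameter, denoted $\beta^{MDK+}$ in [5], is

$$\beta_{k+1}=\max\left\{0,\ \frac{g_{k+1}^Ty_k}{D_k}-\frac{\|y_k\|^2\,g_{k+1}^Td_k}{D_k^2}\right\}. \tag{6}$$

**Lemma 1.** *Let the directions be given by (3) and (6). If $k=0$, or if $k\geq1$ and $D_{k-1}\ne0$, then*

$$g_k^Td_k\le-\tfrac34\|g_k\|^2. \tag{7}$$

*Proof.* If $d_k=-g_k$, the claim is clear. Otherwise $\beta_k$ equals the second entry of the maximum in (6). With $v=(g_k^Td_{k-1}/D_{k-1})\,y_{k-1}$, we get

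$$g_k^Td_k=-\|g_k\|^2+g_k^Tv-\|v\|^2=-\tfrac34\|g_k\|^2-\left\|v-\tfrac12g_k\right\|^2. \qquad\square$$

The step length satisfies the Wolfe conditions, with fixed $0<\delta\le\sigma<1$:

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{8}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{9}$$

**Algorithm 1 (MDK algorithm [5], with zero stopping tolerance)**

**Input.** A point $x_0\in\mathbb R^n$. Put $k=0$ and $d_0=-g_0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Find $\alpha_k>0$ satisfying (8) and (9), and form $x_{k+1}$ by (2).

**Step 3.** Form $d_{k+1}$ by (3) and (6), increase $k$ by one, and return to Step 1.

If $g_k\neq0$ and (7) holds at index $k$, then (5) and (9) give

$$D_k\ \ge\ d_k^Ty_k\ \ge\ (1-\sigma)|g_k^Td_k|\ \ge\ \tfrac34(1-\sigma)\|g_k\|^2>0. \tag{10}$$

So $\beta_{k+1}$ is defined, and Lemma 1 gives (7) at index $k+1$. By induction, (7) and (10) hold at every iteration.

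## 3 Global convergence properties

**Assumption 1.**

(A1) There is $B>0$ such that $\|x\|\le B$ on the level set $L_0=\{x: f(x)\le f(x_0)\}$.

(A2) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in L_0$.

By (A1), $L_0$ is compact. Hence $f$ is bounded below on $L_0$, and $\|g\|\le\gamma$ there for some $\gamma>0$. By (7) and (8), all iterates of Algorithm 1 lie in $L_0$.

The next lemma is the heart of the proof. It involves neither the objective function nor the line search.

**Lemma 2.** *Let $x_k,g_k,d_k\in\mathbb R^n$ satisfy (2) and (3) with $\alpha_k>0$. Suppose that there are constants $B,\gamma,C\geq0$ such that, for all $k$, $\|x_k\|\le B$, $\|g_k\|\le\gamma$ and*

$$0\le\beta_{k+1}\le\tfrac12e^{C\|s_k\|}. \tag{11}$$

*Then $\{d_k\}$ is bounded.*

*Proof.* Put $V(x,d)=\|d\|\exp(-Cx^Td/\|d\|)$ for $d\neq0$, and $V(x,0)=0$. Directly from the definition,

$$V(x+\alpha d,\beta d)=\beta e^{-C\alpha\|d\|}\,V(x,d)\qquad(\alpha,\beta\ge0). \tag{12}$$

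Let $\|x\|\le B$. The function $V(x,\cdot)$ is continuous, and at $d\ne0$, with $w=d/\|d\|$,

$$\nabla_dV(x,d)=e^{-Cx^Tw}\left(w-C(I-ww^T)x\right).$$

This vector has norm at most $K=(1+CB)e^{CB}$. So $V(x,\cdot)$ is $K$-Lipschitz on $\mathbb R^n$ (a segment through the origin is split there).

Write $V_k=V(x_k,d_k)$. By (3) and the Lipschitz bound, then (12), then (11),

$$V_{k+1}\le V(x_{k+1},\beta_{k+1}d_k)+K\gamma=\beta_{k+1}e^{-C\|s_k\|}V_k+K\gamma\le\tfrac12V_k+K\gamma.$$

Hence $\{V_k\}$ is bounded, and so is $\|d_k\|\le e^{CB}V_k$. $\square$

We can now prove the main theorem of [5]. The upper bound on $\psi_k$ assumed there is not needed.

**Theorem 1.** *Suppose that Assumption 1 holds and $\psi_k\ge0$ for all $k$. Then Algorithm 1 either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Put $m=\frac34(1-\sigma)\varepsilon^2$. By (9) and (10),

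$$D_k\ge d_k^Ty_k\ge m,\qquad -g_{k+1}^Td_k\le\sigma|g_k^Td_k|\le\frac{\sigma}{1-\sigma}D_k. \tag{13}$$

Inserting these bounds and $\|y_k\|\le2\gamma$ into (6) gives

$$0\le\beta_{k+1}\le c\,\|y_k\|,\qquad c=\frac1m\left(\gamma+\frac{2\gamma\sigma}{1-\sigma}\right). \tag{14}$$

Since $\|y_k\|\le L\|s_k\|$ and $t\le\frac12e^t$ for all $t$, condition (11) holds with $C=cL$. By Lemma 2, there is $M$ with $\|d_k\|\le M$ for all $k$.

By (7) and (8), $f_k-f_{k+1}\ge\frac34\delta\varepsilon^2\alpha_k$. As $\{f_k\}$ is bounded below, $\alpha_k\to0$. Therefore

$$0<m\le d_k^Ty_k\le LM^2\alpha_k\longrightarrow0,$$

a contradiction. $\square$

The sign of $\beta_{k+1}$ enters through (12), which fails for negative $\beta$. This is where the truncation in (6) is needed.

## 4 Further consequences

The proof of Theorem 1 is complete, and nothing in this section is needed for it. We first observe that the Lipschitz condition can be dropped.

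**Corollary 1.** *Theorem 1 remains true without (A2), for any continuously differentiable $f$ satisfying (A1).*

*Proof.* The derivation of (13) and (14) did not use (A2). Since $g$ is uniformly continuous on $L_0$, there is $\nu>0$ such that $\|s_k\|\le\nu$ implies $c\|y_k\|\le\frac12$. Also $c\|y_k\|\le2c\gamma$ for all $k$. Thus (11) holds for any $C\ge0$ with $e^{C\nu}\ge4c\gamma$.

As before, $\|d_k\|\le M$ and $\alpha_k\to0$. Then $s_k\to0$, so $y_k\to0$ by uniform continuity. This contradicts $m\le d_k^Ty_k\le M\|y_k\|$. $\square$

The other convergence result of [5], its Theorem 1, concerns uniformly convex functions with modulus $\mu$. Its proof uses $\theta_k$ in place of $\max\{0,\theta_k\}$ in (4), and it assumes $0\le\psi_k\le\bar\rho<\mu/(3L)$. Since $\mu\le L$, that result is contained in the next one.

**Corollary 2.** *Suppose that Assumption 1 holds, $f$ is convex, and $0\le\psi_k\le\bar\rho<\frac13$. Then the conclusion of Theorem 1 also holds when $\max\{0,\theta_k\}$ is replaced by $\theta_k$ in (4).*

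*Proof.* Convexity gives $f_k-f_{k+1}\ge-g_{k+1}^Ts_k$, so $\theta_k\ge-3s_k^Ty_k$. It also gives $d_k^Ty_k\ge0$. Hence $D_k\ge\kappa\,d_k^Ty_k$, where $\kappa=1-3\bar\rho\in(0,1]$.

The induction after Algorithm 1 still gives $D_k>0$, (7), and the bounds on $d_k^Ty_k$ in (10). The two bounds in (13) involving $D_k$ hold with $D_k/\kappa$ in place of $D_k$, so (14) holds with $c/\kappa^2$ in place of $c$. The rest of the proof of Theorem 1 is unchanged. $\square$

Finally, Lemma 2 yields the theorem of Gilbert and Nocedal [6, Theorem 4.3] on which [5] relies. A method has *property $(*)$* if, whenever $\|g_k\|$ is bounded above and away from zero, there are $b>1$ and $\nu>0$ such that, for all $k$,

$$|\beta_{k+1}|\le b,\qquad\text{and}\qquad\|s_k\|\le\nu\ \Longrightarrow\ |\beta_{k+1}|\le\frac1{2b}.$$

**Corollary 3.** *Suppose that (A1) holds, and let a method (2)–(3) with $\alpha_k>0$ generate points $x_k\in L_0$ with $g_k\ne0$. Assume that*

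*(C1) $\beta_k\ge0$ for all $k\ge1$;*

*(C2) $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$;*

*(C3) $g_k^Td_k\le-c_1\|g_k\|^2$ for some $c_1>0$ and all $k$;*

*(C4) the method has property $(*)$.*

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Conditions (C1) and (C4) give (11) with $C=\ln(2b)/\nu$, so $\|d_k\|\le M$ by Lemma 2. By (C3), every term of the series in (C2) is at least $c_1^2\varepsilon^4/M^2$, which is impossible. $\square$

## 5 Conclusion

Under the Wolfe line search and a bounded level set, the convergence of the MDK method reduces to the recursion $V_{k+1}\le\frac12V_k+K\gamma$ for a weighted length of the search direction. The recursion uses only bounded iterates, bounded gradients and the bound (11) on the conjugate parameter. It therefore applies equally to the other methods covered by the Gilbert–Nocedal theorem.
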